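# The Existence and Complexity of Empirical Simplicity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kelly (2007) justifies Ockham's razor in problems that have a simplicity concept, and asks which solvable problems have one. An ordering of answers is shown to support that justification, with finite retraction bounds, in every topologically equivalent presentation exactly when it is a strong simplicity concept. The existence of strong concepts is characterized by a game. Existence of a simplicity concept is NP-complete for finite-state problems and $\Sigma^1_2$-complete for effective problems. Furthermore, for each $\Delta^1_2$ real $x$ there is an effective problem, with a computable solution and exactly one simplicity concept, in which normal Ockham strategies retract at most $i$ times at complexity $i$, whereas a solution that does not compute $x$ has no finite retraction bound at any complexity. The class $\Delta^1_2$ cannot be enlarged.

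## 1 Problems, Orderings and Costs

### 1.1 Problems

The framework is that of Kelly (2007), with sphere systems recast as orderings of answers. A **problem** is a pair $(K,\Theta)$, where $K$ is a nonempty set of infinite input sequences, called **worlds**, and $\Theta$ partitions $K$ into **answers**. The answer containing $w$ is $H_w$, and $w|n$ consists of the first $n$ inputs of $w$.

Let $\widehat K$ be the set of finite initial segments of worlds. For $e\in\widehat K$, let $|e|$ be its length, let $e_-$ be $e$ without its last entry, and let $K_e$ be the set of worlds extending $e$. The sets $K_e$ generate the topology on $K$. An answer is **live** at $e$ if it meets $K_e$, and $\Theta_e$ is the set of such answers.

A **strategy** is a map $M:\widehat K\to\Theta\cup\{?\}$. It is a **solution** if, in each world $w$, $M(w|n)=H_w$ for all large $n$.

### 1.2 Simplicity Concepts

An **ordering** is a total preorder on $\Theta$. Its equivalence classes are **levels**, and a world is in the level of its answer. A **ranking** is a map $r$ from $\Theta$ onto an initial segment of $\omega$. Rankings are identified with the orderings they induce, and $r(w)$ abbreviates $r(H_w)$.

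An answer is **Ockham** at $e$ if it is live at $e$ and strictly below every other live answer. Such an answer stays Ockham as long as it stays live. An ordering is **data-driven** if each $H_w$ is Ockham at some initial segment of $w$. For a ranking, this amounts to Kelly's conditions that the spheres $\{w:r(w)\ge i\}$ be open and that each answer lie in one level and be relatively open there.

Given a ranking, let $i_0<i_1<\cdots$ list the ranks live at $e$. A **forcible path** at $e$ is a set $S\subseteq K_e$ such that:

1. $S$ contains a world of each rank $i_j$;
2. each world in $S$ of rank $i_j$ is a limit of worlds in $S$ of rank $i_{j+1}$, if $i_{j+1}$ exists.

A **simplicity concept** is a data-driven ranking that has a forcible path at every $e$. A **strong simplicity concept** is a data-driven ranking in which each world $w$ of non-maximal rank is a limit of worlds of rank $r(w)+1$. A strong concept is a simplicity concept, since one may take $S=K_e$.

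### 1.3 Efficiency

A strategy is **normal Ockham** if:

1. each answer it produces is Ockham at the time;
2. it keeps its answer as long as that answer is Ockham;
3. in each world it produces an answer infinitely often.

For a data-driven ordering, every normal Ockham strategy is a solution. One such strategy, the **eager** one, produces the Ockham answer whenever there is one.

Strategy $M$ **retracts** at $e\ne()$ if $M(e_-)\notin\{?,M(e)\}$. For a level $L$, let $\rho_L(M,e)$ be the supremum of the total number of retractions of $M$ over the worlds of $K_e$ in $L$. Say that $M$ is **bounded** in $L$ if $\rho_L(M,())$ is finite. A solution $M$ is **optimal** if

$$\rho_L(M,e)\le\rho_L(M',e)$$

for each $e$, each $L$, and each solution $M'$ that agrees with $M$ on the proper initial segments of $e$. An ordering **vindicates Ockham's razor** if normal Ockham strategies exist and each of them is an optimal solution that is bounded in every level.

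Kelly also charges for errors and retraction times. Counting only retractions makes the converse and the lower bounds below stronger.

### 1.4 The Existence Question

Kelly's efficiency theorem assumes a simplicity concept. His question 1 asks which solvable problems have one.

The closest other work does not settle that question. Luo and Schulte (2006) characterize mind-change optimal language learners when an ordinal mind-change bound exists. Baltag, Gierasimczuk and Smets (2016) characterize the problems that can be solved by conditioning on a total order of answers, and show that every solvable problem has a refinement of that kind, but they do not require efficiency. Kelly, Genin and Lin (2016) and Genin and Kelly (2019) pass from numerical ranks to a topological order and study cycles and reversals of opinion.

Here the given answers are kept, without refinement. Theorem 1 is a converse to the efficiency theorem: the presentation-independent version of question 1 is exactly the question of when a strong concept exists. Theorem 2 answers that version. For Kelly's original definition in a fixed presentation, the answer is negative in form. Theorems 3 and 4 show that the existence problem is complete for the complexity class that the definition itself supplies. Theorem 5, the main result, determines exactly how much non-computable information efficient inquiry can require in an effective problem.

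## 2 Efficiency Determines Simplicity

### 2.1 Sufficiency

The first two propositions are Kelly's (his propositions 11 and 21), in the form needed here.

**Proposition 1 (forcing)** *Let $M$ be a solution. Let $S_0,\dots,S_j$ be nonempty subsets of $K_e$ lying in distinct levels, such that for $i<j$ each world in $S_i$ is a limit of worlds in $S_{i+1}$. Then there are $w\in S_j$ and stages $|e|<n_0<\dots<n_j$ such that each $M(w|n_i)$ is an answer meeting $S_i$. So $M$ retracts at least $j$ times in $w$ after stage $n_0$.*

**Proof of proposition 1.** Choose $w_0\in S_0$ and $n_0>|e|$ with $M(w_0|n_0)=H_{w_0}$. Choose $w_1\in S_1$ extending $w_0|n_0$, and $n_1>n_0$ with $M(w_1|n_1)=H_{w_1}$. Continue, and let $w=w_j$. ■

**Proposition 2 (efficiency)** *Each simplicity concept vindicates Ockham's razor. Its normal Ockham strategies retract at most $i$ times in each world of rank $i$.*

**Proof of proposition 2.** Let $M$ be normal Ockham. When $M$ retracts an answer, that answer has just ceased to be live, so the least live rank has just increased. Let $i_0<i_1<\cdots$ be the ranks live at $e$. Then $M$ retracts at most $j$ times after stage $|e|$ in each world of $K_e$ of rank $i_j$. The case $e=()$ gives the stated bound.

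Let solution $M'$ agree with $M$ before $e$, so that the two retract equally often before stage $|e|$. Apply proposition 1 to a forcible path at $e$. In some world of rank $i_j$, $M'$ produces an answer live at $e$ at a stage $n_0>|e|$, and retracts at least $j$ times thereafter. If $M$ retracts at $e$, then $M'(e_-)$ is an answer that is not live at $e$, so $M'$ also retracts at some stage from $|e|$ through $n_0$. Hence $M'$ does no better than $M$ in level $i_j$. ■

### 2.2 Change of Presentation

Kelly's notion of topological equivalence is the following. An **erotemorphism** between $(K,\Theta)$ and $(K',\Theta')$ is a relation $R\subseteq K\times K'$ such that:

1. each world on either side is related to some world on the other;
2. $R$ and $R^{-1}$ carry open sets to open sets;
3. under some bijection of $\Theta$ with $\Theta'$, related worlds have corresponding answers.

The bijection identifies the orderings of the two problems.

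**Proposition 3 (invariance)** *Erotemorphisms preserve data-driven orderings and strong simplicity concepts. They also preserve the property that a world is a limit of worlds in a given level.*

**Proof of proposition 3.** Suppose that $wRw'$ and $U$ is an open neighborhood of $w$. Then $R(U)$ is an open neighborhood of $w'$ in which exactly the same answers occur, and the same holds with the sides exchanged. The properties in question depend only on which answers occur in which neighborhoods. ■

The **disjunctive presentation** $K^\vee$ has as worlds the sequences

$$(\{d,d'\},\,c,\,w(0),\,w(1),\dots),\qquad d,d'\in\widehat K,\quad c\in\{d,d'\},\quad w\in K_c.$$

The true answer in such a world is $H_w$. Thus the first input announces a disjunction and the second resolves it. Projection onto $w$ is a continuous, open surjection, so it is an erotemorphism.

### 2.3 Necessity

**Proposition 4 (converse to efficiency)** *An ordering that vindicates Ockham's razor in $K^\vee$ is a strong simplicity concept for $(K,\Theta)$.*

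**Proof of proposition 4.** Some normal Ockham strategy converges in $K^\vee$. So the ordering is data-driven there, and hence in $K$.

The main step is to show that each $w\in K$ is a limit of worlds in each level $L$ above its own. Suppose not. Choose an initial segment $d$ of $w$ at which $H_w$ is Ockham and no answer in $L$ is live. Choose $H'\in L$ and $d'$ at which $H'$ is Ockham. Let $e$ consist of the single input $\{d,d'\}$. Then $H_w$ is Ockham at $e$.

Let $M$ produce ? at $()$ and be eager elsewhere. Let $M'$ be the same, except that $M'(e)={?}$. Both are normal Ockham solutions. Each world of $K^\vee_e$ in $L$ has second input $d'$ and answer $H'$. In such a world the outputs are:

$$M:\ ?,\,H_w,\,H',\,H',\dots\qquad\qquad M':\ ?,\,?,\,H',\,H',\dots$$

So $M$ is not optimal, which is a contradiction.

By proposition 3, the same limit property holds in $K^\vee$. So if level $L$ has $j$ levels below it, proposition 1 forces $j$ retractions in $L$ from every solution. Since some solution is bounded in every level, each level has only finitely many levels below it. Counting them defines a ranking, which is strong by the main step. ■

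**Theorem 1 (characterization of strong simplicity)** *For an ordering of the answers to any problem, the following are equivalent:*

1. *it is a strong simplicity concept;*
2. *it is a simplicity concept in every erotemorphic problem;*
3. *it vindicates Ockham's razor in every erotemorphic problem;*
4. *it is a simplicity concept in the disjunctive presentation;*
5. *it vindicates Ockham's razor in the disjunctive presentation.*

**Proof of theorem 1.** Proposition 3 takes (1) to (2). Proposition 2 takes (2) to (3) and (4) to (5). Statements (4) and (5) are instances of (2) and (3), respectively. Proposition 4 takes (5) to (1). ■

Thus both numerical ranks and forcibility can be derived from presentation-independent efficiency.

## 3 Existence of Strong Concepts

### 3.1 Covering Relations

Say that a relation $\prec$ on $\Theta$ **covers** the problem if each world $w$ has an initial segment $e$ such that $H_w\prec H$ for every $H\in\Theta_e\setminus\{H_w\}$. For a strategy $M$ and distinct answers $H,H'$, define:

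$$\begin{aligned}
H\prec_M H' &\quad\text{iff}\quad M(e)=H\text{ and }H'\in\Theta_e\text{ for some }e;\\
H\prec_0 H' &\quad\text{iff}\quad H\text{ meets the closure of }H'.
\end{aligned}$$

If $M$ is a solution, then $\prec_M$ covers the problem. Every data-driven ranking increases strictly along $\prec_0$.

Call the problem **tame** if $\prec_0$ covers it. Every problem with finitely many answers is tame, because a long enough segment of $w$ excludes all the answers whose closures omit $w$.

### 3.2 The Complexity Game

Fix $\prec$. Play begins at an answer, with score zero. When play is at $H$, nature makes one of the following moves.

- (a) She moves to some $H'\prec H$, and the score rises by one.
- (b) She names $e$ with $\{H\}\subsetneq\Theta_e$. The scientist moves to another answer in $\Theta_e$, and the score falls by one.
- (c) If $\Theta_e=\{H\}$ for some $e$, she moves to any answer, and the score is unchanged.

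Let $v_\prec(H)\in\omega\cup\{\infty\}$ be the supremum of the scores that nature can guarantee to reach, at some time, starting from $H$. This is an energy game, and the next proposition is the usual fixed-point description of its value (cf. Brim et al. 2011).

**Proposition 5 (game value)** *The function $v_\prec$ is the pointwise least $f:\Theta\to\omega\cup\{\infty\}$ such that:*

- (a) *$f(H)\ge f(H')+1$ whenever $H'\prec H$;*
- (b) *$f(H)\ge\min\{f(H'):H'\in\Theta_e\setminus\{H\}\}-1$ whenever $\{H\}\subsetneq\Theta_e$;*
- (c) *$f(H)\ge f(H')$ for all $H'$, whenever $\Theta_e=\{H\}$ for some $e$.*

**Proof of proposition 5.** Nature may make one move and then adopt a strategy for the resulting position. So $v_\prec$ satisfies each inequality.

Let $f$ satisfy them, with $f(H)$ finite. Let the scientist always choose an available answer that minimizes $f$. Then the sum of the score and the current value of $f$ never increases. Since $f\ge0$, the score never exceeds $f(H)$. ■

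**Proposition 6 (least concept)** *Let $\prec$ cover the problem. There is a strong simplicity concept that increases strictly along $\prec$ if and only if $v_\prec$ is everywhere finite. In that case, $v_\prec$ is the least such concept.*

**Proof of proposition 6.** Let $r$ be such a concept. It satisfies (a). If $r(H)$ is maximal, then (b) and (c) are immediate at $H$. Otherwise, an answer of rank $r(H)+1$ is live wherever $H$ is, so (b) holds and (c) is vacuous. Hence $v_\prec\le r$.

Conversely, let $v=v_\prec$ be finite. Its minimum is zero, since subtracting the minimum preserves (a)–(c). By (a) and covering, $v$ is data-driven. Suppose that $v(H_w)$ is not maximal. By (c), some other answer is live at each $w|n$. By (b), one such answer has value at most $v(H_w)+1$. For large $n$, its value is exactly $v(H_w)+1$. So $w$ is a limit of worlds of the next value. Hence the range of $v$ is an initial segment of $\omega$, and $v$ is a strong simplicity concept. ■

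**Theorem 2 (existence)**

1. *A problem has a strong simplicity concept if and only if it has a solution $M$ for which $v_{\prec_M}$ is everywhere finite.*
2. *A tame problem has a strong simplicity concept if and only if $v_{\prec_0}$ is everywhere finite. In that case $v_{\prec_0}$ is the least one, and it is fixed by every erotemorphism of the problem with itself.*

**Proof of theorem 2.** A strong concept increases strictly along $\prec_0$, and also along $\prec_M$ for its eager strategy $M$. Apply proposition 6. By proposition 3, an erotemorphism of the problem with itself permutes the strong concepts. It preserves their pointwise order, so it fixes the least. ■

### 3.3 Stratified Problems

Call a tame problem **stratified** if $\prec_0$ is a strict partial order and $H\prec_0H'$ implies that all of $H$ is in the closure of $H'$. For example, suppose that the question is which set of effects, from a given family of finite sets, will ever be observed, and that effects may be delayed arbitrarily. That problem is stratified, and $\prec_0$ is proper inclusion.

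Measure $\prec_0$-chains by their number of steps. Let $D(H)$ be the supremum of the lengths of chains ending at $H$, and let $\ell(H,G)$ be the same for chains from $H$ to $G$. Call $G$ **tight** if it begins an infinite chain $G=G_0\prec_0G_1\prec_0\cdots$ with $D(G_n)=D(G)+n<\infty$ for all $n$.

**Proposition 7 (explicit criterion)** *A stratified problem has a strong simplicity concept if and only if either its chains have bounded length or every answer is at or below a tight answer. In the second case, the least strong concept is*

$$f(H)=\min\{D(G)-\ell(H,G):G\text{ is tight and }H\preceq_0G\}.$$

**Proof of proposition 7.** By stratification, a ranking is a strong concept exactly when it increases strictly along $\prec_0$ and each answer of non-maximal rank precedes an answer of the next rank.

Suppose that chains are bounded. Let $u(H)$ be the greatest length of a chain starting at $H$. Then $(\max u)-u$ is such a ranking.

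Suppose that chains are unbounded and $r$ is a strong concept. Then $r$ has no maximum, so each $H$ begins a chain $(G_n)$ with $r(G_n)=r(H)+n$. Since $D\le r$, the nondecreasing sequence $D(G_n)-n$ is bounded by $r(H)$. So it is constant from some $m$ on. Then $G_m$ is tight, and $f(H)\le D(G_m)-m\le r(H)$.

Conversely, suppose that every answer is at or below a tight one. Then $f$ is nonnegative. It increases strictly, because $H\prec_0H'\preceq_0G$ implies $\ell(H,G)\ge\ell(H',G)+1$. Let $G$ attain $f(H)$. If $G\ne H$, let $H'$ follow $H$ on a longest chain to $G$. If $G=H$, let $H'$ follow $H$ on a chain witnessing tightness. In either case $f(H')\le f(H)+1$, so equality holds. Hence $f-\min f$ is a strong concept. The preceding paragraph gives $f\le f-\min f$, so $\min f=0$. ■

The formula is analogous to the representation of max-plus harmonic functions by geodesic rays (Akian, Gaubert and Walsh 2009).

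## 4 Finite-State Problems

A **machine** consists of a set of labeled states, a set of initial states, and a successor relation. Its worlds are the infinite paths from initial states along which the label is eventually constant. The true answer is the limiting label. The inputs are the states visited, so repeating the current label is a solution.

**Theorem 3 (finite-state complexity)** *It is NP-complete to decide whether the problem given by a finite machine has a simplicity concept.*

**Proof of theorem 3.** Call a state *recurrent* if it lies on a cycle of constant label. The answers live at $e$ are the labels of the recurrent states that can still be reached. Each world visits infinitely often some recurrent state bearing its answer. So a ranking is data-driven exactly when the label of each reachable recurrent state is Ockham there.

A forcible path at $e$ exists exactly when some walk continuing $e$ visits recurrent states of all the live ranks in increasing order. Given such a walk, take the worlds that follow it, circle finitely often at the successive recurrent states, and finally circle forever at one of them. Given a forcible path, follow a world of least rank in it to a recurrent state of that rank which it visits infinitely often. Then switch to a world of the next rank in the path that agrees so far, and continue. The live answers and available walks depend only on the last state of $e$, and the walks may be taken of polynomial length. So the problem is in NP.

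For hardness, represent a list of distinct answers by fresh states bearing those labels, each state having itself and the next as successors. A *fork* for two lists is an initial state, arbitrarily labeled, whose successors are the first states of the two lists.

Take a 3-CNF formula in variables $0,\dots,n-1$, with $n\ge3$ and three distinct variables in each clause. Use answers $A_0,\dots,A_{2n-1}$, an answer $X_i$ for each variable, and an answer $W_C$ for each clause. Include:

1. the list $(A_0,\dots,A_{2n-1})$, with its first state initial;
2. for each $i$, a fork for $(A_{2i},A_{2i+1})$ and $(X_i)$;
3. for each clause $C$ on variables $i<j<k$, whose literals are satisfied by the respective values $a,b,c\in\{0,1\}$, a fork for $(X_i,X_j,X_k)$ and $(W_C)$, and a fork for $(A_{2i+a},A_{2j+b},A_{2k+c})$ and $(W_C)$.

A ranking is a simplicity concept exactly when it increases strictly along each list and, at the outset and at each fork, one available list exhibits all the live ranks. That list must be the longest one available. At the outset, this forces $r(A_m)=m$. The forks then require precisely that $r(X_i)\in\{2i,2i+1\}$ and

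$$r(W_C)\in\{r(X_i),r(X_j),r(X_k)\}\cap\{2i+a,\,2j+b,\,2k+c\}.$$

Such a ranking exists if and only if the formula is satisfiable. ■

None of the problems in this reduction has a strong concept, since $A_1$ ends one list but precedes $A_2$ in another. So, by theorem 1, having a simplicity concept is not invariant under erotemorphism.

## 5 Effective Problems

### 5.1 Descriptions

An **effective problem** has natural numbers as inputs and as names of answers. It is **described** by:

1. a $\Sigma^0_2$ definition of $K$;
2. a program for a solution, whose limiting outputs name the true answers;
3. programs that decide $\widehat K$ and the relation $H\in\Theta_e$.

So a computer can converge to the truth, and can tell at each stage exactly which answers have been refuted.

All pointclasses are lightface. The following standard facts are used (Moschovakis 2009, chapter 4).

- **Normal form.** Each $\Sigma^1_1$ subset of $2^\omega$ is the projection of a set $Z\subseteq2^\omega\times\omega^\omega$ consisting of the branches of a computable tree. This holds uniformly in number parameters.
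- **Kondô–Addison theorem.** Each nonempty $\Pi^1_1$ set of reals has a member whose singleton is $\Pi^1_1$. Consequently, each nonempty $\Sigma^1_2$ set of reals has a $\Delta^1_2$ member, and each $\Delta^1_2$ real is computable from some $z^*\in2^\omega$ whose singleton is $\Pi^1_1$.

### 5.2 Search Problems

Let $Z\subseteq2^\omega\times\omega^\omega$ be arbitrary, and define

$$P_Z=\{z\in2^\omega:(\forall y)\ (z,y)\notin Z\}.$$

An **index** $\sigma$ is a finite sequence of nonempty binary strings. For a nonempty string $s$, let $\sigma\cdot s$ result from appending $s$ as a new entry. For the empty string $\varepsilon$, let $\sigma\cdot\varepsilon=\sigma$.

The answers are the pairs $(\sigma,n)$ with $n\in\omega$. Consider the machine with the following states, all of them initial. Here $s\in2^{<\omega}$, $t\in\omega^{<\omega}$ and $|s|=|t|$.

- The **count** state $[\sigma,n]$ has label $(\sigma,n)$. Its successors are itself and $[\sigma,n+1]$.
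- The **link** state $\langle\sigma,s\rangle$ has label $(\sigma\cdot s,0)$. Its successors are itself, $[\sigma\cdot s0,1]$, $[\sigma\cdot s1,1]$ and $[\sigma,2]$.
- The **search** state $\{\sigma,s,t\}$ has label $(\sigma,0)$. Its successors are the states $\{\sigma,si,tj\}$ for $i<2$ and $j<\omega$, the state $[\sigma,0]$, and the states $\{\sigma\cdot u,\varepsilon,\varepsilon\}$ for nonempty $u$ extending or equal to $s$.

A path with eventually constant label either rests forever at a count or link state, or ends in an infinite search $\{\sigma,z|n,y|n\}$ with $\sigma$ fixed. The **search problem** $\mathcal P_Z$ has as worlds all paths of the first kind, together with those of the second kind for which $(z,y)\in Z$.

The current label is always live. The other live answers, its **rivals**, are:

- at $[\sigma,n]$: the answers $(\sigma,m)$ with $m>n$;
- at $\langle\sigma,s\rangle$: the answers $(\sigma\cdot s0,m)$ and $(\sigma\cdot s1,m)$ with $m\ge1$, and $(\sigma,m)$ with $m\ge2$;
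- at $\{\sigma,s,t\}$: the answers $(\sigma,m)$ with $m\ge1$, and all $(\tau,m)$ such that $\tau$ extends or equals $\sigma\cdot u$ for some nonempty $u$ extending or equal to $s$.

These sets are decidable and do not depend on $Z$. So if $Z$ is the set of branches of a computable tree, then $\mathcal P_Z$ and its disjunctive presentation are effective, uniformly in the tree.

The link worlds will require some string of each length to be simple, without saying which. The search worlds will prevent simple strings from accumulating outside $P_Z$.

**Proposition 8 (classification of concepts)** *The strong simplicity concepts for $\mathcal P_Z$ correspond one-to-one with the families $(C_\sigma)$ of nonempty closed subsets of $2^\omega$ contained in $P_Z$. The correspondence is given by $r(\sigma,n)=b_\sigma+n$, where $b_{()}=0$ and*

$$b_{\sigma\cdot s}=\begin{cases}b_\sigma&\text{if some member of }C_\sigma\text{ extends }s;\\ b_\sigma+1&\text{otherwise.}\end{cases}$$

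*In particular, a strong concept exists if and only if $P_Z\ne\emptyset$, and it is unique if $P_Z$ is a singleton.*

**Proof of proposition 8.** Rivals are always present. So a ranking is a strong concept exactly when, in each world $w$, the least rank of a rival is eventually $r(w)+1$. Consider the three kinds of world in turn.

For worlds resting at count states, the condition says that $r(\sigma,n)=b_\sigma+n$, where $b_\sigma=r(\sigma,0)$.

For worlds resting at link states, it then says that

$$b_{\sigma\cdot s}=\min(b_{\sigma\cdot s0},\ b_{\sigma\cdot s1},\ b_\sigma+1).\tag{$*$}$$

By $(*)$, the number $b_{\sigma\cdot s}$ never decreases as $s$ is extended. It equals $b_\sigma$ at $s=\varepsilon$ and never exceeds $b_\sigma+1$. Furthermore,

$$T_\sigma=\{s:b_{\sigma\cdot s}=b_\sigma\}$$

is a nonempty tree in which every node has a child. Conversely, every family of such trees yields a solution of $(*)$. These trees correspond one-to-one with their sets of branches $C_\sigma$, which are the nonempty closed subsets of $2^\omega$. Since $b_\sigma$ never decreases as $\sigma$ is extended, the least rank is $b_{()}$, which must be zero.

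Finally, consider a world that ends in the search $\{\sigma,z|n,y|n\}$. For $n\ge1$, the least rank of a rival is

$$\min(b_\sigma+1,\ b_{\sigma\cdot(z|n)}).$$

This is eventually $b_\sigma+1$ exactly when $z\notin C_\sigma$. There is such a world for each $\sigma$ and each $(z,y)\in Z$. So these worlds impose exactly the condition $C_\sigma\subseteq P_Z$. ■

For every $Z$, the computable ranking $(\sigma,n)\mapsto|\sigma|+n$ is data-driven. So the difficulty in $\mathcal P_Z$ is due entirely to the demand for efficiency.

### 5.3 The Cost of Missing Information

**Proposition 9 (unbounded retractions)** *Suppose that $P_Z=\{z^*\}$. Let $M$ be a solution to $\mathcal P_Z$, or to its disjunctive presentation, that does not compute $z^*$. Then $M$ is unbounded in every level of the unique strong simplicity concept.*

**Proof of proposition 9.** A solution to the disjunctive presentation computes a solution to $\mathcal P_Z$ by fixing the first two inputs to be $\{(),()\}$ and $()$. The derived solution retracts no more often in corresponding worlds. So it suffices to treat $\mathcal P_Z$.

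Let $e$ end in $\{\sigma,\varepsilon,\varepsilon\}$. Let $e(s,t)$ be its continuation by the search states leading to $\{\sigma,s,t\}$. Define:

$$W=\{s:(\exists t)\ M(e(s,t))=(\sigma,0)\}.$$

This set is computably enumerable in $M$. For each $z\ne z^*$ there is $y$ with $(z,y)\in Z$, and the search along $(z,y)$ is a world with answer $(\sigma,0)$. Since $M$ converges in that world, some initial segment of $z$ is in $W$.

Suppose that no initial segment of $z^*$ is in $W$. Given $n$, look for a string $p$ of length $n$ and a finite $F\subseteq W$ such that each member of $2^\omega$ extends either $p$ or a member of $F$. By compactness, such a pair exists, and necessarily $p=z^*|n$. So $M$ computes $z^*$, contrary to hypothesis.

Hence $M(e(s,t))=(\sigma,0)$ for some initial segment $s$ of $z^*$ and some $t$. Continue $e(s,t)$ by the state $\{\sigma\cdot u,\varepsilon,\varepsilon\}$, where $u=z^*|(|s|+1)$. Since $C_\sigma=\{z^*\}$, proposition 8 gives $b_{\sigma\cdot u}=b_\sigma$. Thus $M$ has been made to produce $(\sigma,0)$, and the argument can begin again at a longer index with no increase in rank.

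Start at the empty index and repeat this step $k$ times, arriving at an index $\tau$ with $b_\tau=0$. Then present $[\tau,0],[\tau,1],\dots,[\tau,i]$ and rest at the last state. The resulting world has rank $i$. In it, $M$ produces $k$ distinct false answers, each of which it retracts. Both $i$ and $k$ are arbitrary. ■

### 5.4 The Complexity of Existence

**Proposition 10 (upper bound)** *The statement that a given description specifies an effective problem for which $r$ is a simplicity concept is $\Sigma^1_2$. The same holds for strong concepts.*

**Proof of proposition 10.** Correctness of a description is built from $\Sigma^1_1$ statements by Boolean operations and number quantifiers, so it is $\Sigma^1_2$. Being a data-driven ranking is $\Pi^1_1$.

A forcible path may be replaced by a countable subset that is dense in each of its levels. For an enumerated countable set, being a forcible path is arithmetical. So the existence of forcible paths at all $e$ is $\Sigma^1_1$.

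For strong concepts, the additional condition is arithmetical: wherever an answer of non-maximal rank is live, an answer of the next rank is live. ■

**Theorem 4 (completeness)** *The set of descriptions of effective problems that have a simplicity concept is $\Sigma^1_2$-complete under computable many-one reductions. So is the corresponding set for strong concepts. It is $\Sigma^1_2$-hard to decide whether an effective problem has any ordering that vindicates Ockham's razor.*

**Proof of theorem 4.** Membership follows from proposition 10. Let $B\subseteq\omega$ be $\Sigma^1_2$. By the normal form, there are uniformly computable trees, with sets of branches $Z_n$, such that $n\in B$ if and only if $P_{Z_n}\ne\emptyset$. Send $n$ to the description of the disjunctive presentation of $\mathcal P_{Z_n}$. By theorem 1 and propositions 3 and 8, each of the three properties holds of that problem exactly when $n\in B$. ■

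So no $\Pi^1_2$ condition on descriptions answers question 1. In particular, one cannot characterize existence by the absence of an obstruction, if obstructions are coded by reals and recognized by a $\Pi^1_1$ condition. Todorčević and Vidnyánszky (2021) use $\Sigma^1_2$-completeness in the same way for Borel graph colorings.

Slightly beyond effective problems, existence depends on set theory. The constructible reals form a $\Sigma^1_2$ set (Jech 2003, chapter 25), and hence are the projection of a $\Pi^1_1$ set $Z$. The disjunctive presentation of $\mathcal P_Z$ then has a $\Pi^1_1$ set of worlds and a computable solution. By theorem 1 and proposition 8, it has a simplicity concept if and only if there is a non-constructible real.

### 5.5 The Strength of Ockham's Razor

**Theorem 5 (exact strength of efficiency)** *For $x\subseteq\omega$, the following are equivalent:*

1. *$x$ is $\Delta^1_2$;*
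2. *some effective problem has exactly one simplicity concept, and each of its solutions that is bounded in even one level computes $x$;*
3. *some effective problem has a simplicity concept, and each of its solutions that is optimal relative to some simplicity concept computes $x$.*

**Proof of theorem 5.** Assume (1). Choose $z^*\in2^\omega$ that computes $x$ and whose singleton is $\Pi^1_1$. By the normal form, $\{z^*\}=P_Z$, where $Z$ is the set of branches of a computable tree. The disjunctive presentation of $\mathcal P_Z$ is effective. By theorem 1 and proposition 8, it has exactly one simplicity concept. By proposition 9, each solution that is bounded in some level computes $z^*$, and hence $x$. So (2) holds.

Assume (2). By proposition 2, the eager strategy is bounded in every level. Comparison at $e=()$ shows that every optimal solution is bounded as well. So (3) holds.

Assume (3). By proposition 10, the simplicity concepts of the problem form a nonempty $\Sigma^1_2$ set. So one of them, $r$, is $\Delta^1_2$. Its eager strategy is arithmetical in $r$, and is optimal by proposition 2. That strategy computes $x$, so $x$ is $\Delta^1_2$. ■

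For example, let $x$ be Kleene's $\mathcal O$. In the resulting problem, a computer can converge to the truth and decide which answers are refuted. The problem determines its simplicity concept uniquely, and normal Ockham strategies never retract in the simplest worlds. Yet every hyperarithmetical solution, and so every computable one, can be forced to retract arbitrarily many times in those same simplest worlds.

## References

Akian, M., Gaubert, S. and Walsh, C. (2009). The max-plus Martin boundary. *Documenta Mathematica* 14, 195–240.

Baltag, A., Gierasimczuk, N. and Smets, S. (2016). On the solvability of inductive problems: a study in epistemic topology. arXiv:1606.07518.

Brim, L., Chaloupka, J., Doyen, L., Gentilini, R. and Raskin, J.-F. (2011). Faster algorithms for mean-payoff games. *Formal Methods in System Design* 38, 97–118.

Genin, K. and Kelly, K. T. (2019). Theory choice, theory change, and inductive truth-conduciveness. *Studia Logica* 107, 949–989.

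Jech, T. (2003). *Set Theory*, 3rd edition. Springer.

Kelly, K. T. (2007). A topological theory of empirical simplicity and its connection to the truth. Manuscript, Carnegie Mellon University.

Kelly, K. T., Genin, K. and Lin, H. (2016). Realism, rhetoric, and reliability. *Synthese* 193, 1191–1223.

Luo, W. and Schulte, O. (2006). Mind change efficient learning. *Information and Computation* 204, 989–1011.

Moschovakis, Y. N. (2009). *Descriptive Set Theory*, 2nd edition. American Mathematical Society.

Todorčević, S. and Vidnyánszky, Z. (2021). A complexity problem for Borel graphs. *Inventiones Mathematicae* 226, 225–249.
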